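# A SHORT PROOF OF THE STABILITY OF THE BREGMAN PROXIMAL ALGORITHM UNDER NONSUMMABLE ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of two theorems of Zaslavski (2010), which state that the Bregman proximal algorithm in $R^n$ produces approximate solutions when its errors are small but not summable. As in his work, the objective is convex and lower semicontinuous with bounded level sets, its domain lies in the zone of the Bregman function, and the step sizes are bounded away from zero. Both theorems follow from one linear recursion for the values of the objective. No upper bound on the step sizes is needed.

2020 *Mathematics Subject Classification*: 49M37, 65K05, 90C25.

*Key words and phrases*: Bregman distance, convex minimization, nonsummable errors, proximal algorithm.

## 1. Introduction

Let $f:R^n\to R\cup\{\infty\}$ be a convex lower semicontinuous function whose infimum $f_*$ is finite. This note concerns the problem

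$$(P)\qquad \min\{f(x):\ x\in R^n\}.$$

The proximal method of Martinet [7] and Rockafellar [11] solves (P) by repeatedly minimizing the sum of $f$ and a quadratic term centered at the current point. Censor and Zenios [1] and Chen and Teboulle [2] replaced the quadratic term by the Bregman distance

$$D_\psi(z,x)=\psi(z)-\psi(x)-\langle z-x,\nabla\psi(x)\rangle$$

of a suitable convex function $\psi$. They proved convergence of the resulting iteration

$$x^{(k+1)}=\operatorname{argmin}_z\{f(z)+\lambda_k^{-1}D_\psi(z,x^{(k)})\}.$$

Eckstein [4] allowed summable errors in this iteration. Zaslavski [13, Theorems 1.2 and 1.3] showed that any prescribed accuracy is reached and then maintained if the errors are merely small enough. He treated both errors in the computed point and errors in the value of the auxiliary problem. For the quadratic kernel in Hilbert spaces, nonsummable errors are studied in [14]. Le, Mordukhovich and Théra [5] give a short argument in that setting for an algorithm modified by a Tikhonov term.

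Our purpose is to simplify the proof of the two theorems of [13]. The original proof, the only one known to us, establishes the continuity of the proximal mapping and uses it to approximate finite inexact orbits by exact ones. It then applies the convergence estimate of [2] and restarts the argument to cover all later iterations. The second theorem is deduced from the first with three further lemmas. The proof below needs none of these steps. It also uses neither subgradients of $f$ nor the three-point identity.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\rho(x,A)=\inf\{\|x-y\|:y\in A\}$, and $\operatorname{dom}f=\{z:f(z)<\infty\}$. We make two assumptions.

**(A1)** The set $\{z\in R^n: f(z)<c_f\}$ is bounded for some $c_f>f_*$.

**(A2)** The function $\psi$ is continuously differentiable on an open set $S\supset\operatorname{dom}f$, and $D_\psi\ge0$ on $S\times S$.

Both hold in [13]. There (A1) and the inclusion $\operatorname{dom}f\subset S$ are standing hypotheses, and $\psi$ is a Bregman function with zone $S$. Such a function is convex on $\bar S$ and continuously differentiable on $S$. Its other defining properties will not be used.

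For $M\ge0$ write

$$C_M=\{z\in R^n:\ f(z)\le f_*+M\},$$

so that $X_*=C_0$ is the solution set of (P). The following standard facts are checked in Section 2.

**Proposition 1.1.**

(a) *Each $C_M$, $M\ge 0$, is a nonempty compact convex subset of $S$.*

(b) *Given $\epsilon>0$, there is $\gamma>0$ such that $\rho(z,X_*)<\epsilon$ for all $z\in C_\gamma$.*

(c) *If $x\in S$ and $\lambda>0$, then $f+\lambda^{-1}D_\psi(\cdot,x)$ attains its minimum on $S$.*

We denote a minimizer in (c) by $T_\lambda x$. It is unique if $\psi$ is strictly convex, and otherwise any choice will do. Under (A1) and (A2) we prove the following two results.

**Theorem 1.1.** *Given a compact set $K\subset S$ and numbers $\bar\lambda,\epsilon>0$, one can find an integer $n_0\ge1$ and $\delta>0$ with the following property. If $\{x^{(k)}\}_{k=0}^\infty\subset S$, $x^{(0)}\in K$, $\{\lambda_k\}_{k=0}^\infty\subset[\bar\lambda,\infty)$ and*

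$$\|x^{(k+1)}-T_{\lambda_k}x^{(k)}\|\le\delta,\qquad k\ge0,\tag{1.1}$$

*then $\rho(x^{(k)},X_*)\le\epsilon$ for every $k\ge n_0$.*

**Theorem 1.2.** *Given a compact set $K\subset S$ and numbers $\bar\lambda,\epsilon>0$, one can find an integer $n_0\ge1$ and $\delta>0$ with the following property. If $\{x^{(k)}\}_{k=0}^\infty\subset S$, $x^{(0)}\in K$, $\{\lambda_k\}_{k=0}^\infty\subset[\bar\lambda,\infty)$ and*

$$f(x^{(k+1)})+\lambda_k^{-1}D_\psi(x^{(k+1)},x^{(k)})\le\min_{z\in S}\{f(z)+\lambda_k^{-1}D_\psi(z,x^{(k)})\}+\delta,\qquad k\ge0,\tag{1.2}$$

*then $f(x^{(k)})\le f_*+\epsilon$ for every $k\ge n_0$.*

In [13] the initial point ranges over a set

$$S_\Delta=\{z\in S:\ \|z\|\le\Delta,\ B(z,\Delta^{-1})\subset S\},\qquad\Delta\ge1,$$

where $B$ denotes an open ball. This set is compact, because it is obtained from the closed ball $\{\|z\|\le\Delta\}$ by removing the open balls $B(w,\Delta^{-1})$, $w\notin S$. Taking $K=S_\Delta$ therefore gives Theorems 1.2 and 1.3 of [13] in full. Those theorems also assume a bound $\lambda_k\le\bar\lambda_1$ and allow $\delta$ to depend on $\bar\lambda_1$. Here no such bound is required.

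The idea of the proof is to test the auxiliary problem at a point lying a small fraction $t$ of the way towards a minimizer of $f$. This device is not new. It appears in Nesterov and Polyak [10], Nesterov [8, Theorem 4] and Mairal [6, Proposition 2.2]. The closest precedents are the works of Nesterov [9] and of Doikov and Nesterov [3], which allow errors in the value of the auxiliary problem. For the quadratic kernel, our proof of Theorem 1.2 is essentially their argument.

In those works the regularizing term is bounded by a power of the norm. Two observations adapt the device to the present setting. First, it suffices that $D_\psi(z,x)=o(\|z-x\|)$ uniformly near one level set of $f$. The move then gains the fraction $t$ of the gap $f-f_*$ at a cost of only $o(t)$. Second, under (1.1) the value $f(x^{(k)})$ may be infinite, so we start the move from $T_{\lambda_{k-1}}x^{(k-1)}$ instead of $x^{(k)}$. An error of size at most $t$ leaves the cost at $o(t)$. Evaluating $f$ and $\nabla\psi$ at two nearby points is also a feature of the algorithm of Yang and Toh [12], whose convergence analysis uses summable errors.

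Section 2 verifies Proposition 1.1. Section 3 contains the main estimate, and Section 4 derives both theorems from it.

## 2. Proof of Proposition 1.1

(a) The set $C_M$ is closed and convex, and it lies in $\operatorname{dom}f\subset S$. Take $v$ with $f(v)<c_f$, and then $s\in(0,1)$ with $(1-s)f(v)+s(f_*+M)<c_f$. By convexity, $(1-s)v+sC_M$ is contained in the bounded set of (A1). Hence $C_M$ is compact. It contains $X_*$, which is nonempty as the intersection of the nested nonempty compact sets $C_\gamma$, $\gamma>0$.

(b) The nested compact sets $\{z\in C_\gamma:\rho(z,X_*)\ge\epsilon\}$, $\gamma>0$, have empty intersection, so one of them is empty.

(c) Take $u_*\in X_*$ and $M=\lambda^{-1}D_\psi(u_*,x)$. The function in question is lower semicontinuous, equals $f_*+M$ at $u_*\in C_M$, and exceeds $f_*+M$ on $S\setminus C_M$. Its minimum over the compact set $C_M$ is therefore its minimum over $S$. $\square$

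## 3. An Auxiliary Result for Theorems 1.1 and 1.2

**Lemma 3.1.** *Given a compact set $K\subset S$ and numbers $\bar\lambda,\epsilon>0$, one can find an integer $n_0\ge1$ and $\delta>0$ with the following property. Suppose that $\{x^{(k)}\}_{k=0}^\infty$ and $\{y^{(k)}\}_{k=1}^\infty$ lie in $S$, that $x^{(0)}\in K$, and that for every $k\ge0$*

$$\|x^{(k+1)}-y^{(k+1)}\|\le\delta,\tag{3.1}$$

$$f(y^{(k+1)})\le f(z)+\bar\lambda^{-1}D_\psi(z,x^{(k)})+\delta\quad\text{for all }z\in S.\tag{3.2}$$

*Then $f(y^{(k)})\le f_*+\epsilon$ for every $k\ge n_0$.*

*Proof.* Subtracting a constant from $f$ and decreasing $\epsilon$, we may suppose that $f_*=0$ and $\epsilon\le1$. Fix $u_*\in X_*$. Since $D_\psi(u_*,\cdot)$ is continuous on $K$, there is $M\ge1$ such that

$$\bar\lambda^{-1}D_\psi(u_*,x)+1\le M\quad\text{for all }x\in K.\tag{3.3}$$

Let $r=1+\operatorname{diam}C_M$. The compact set $C_M$ has a compact neighborhood in $S$, on which $\nabla\psi$ is uniformly continuous. Hence there is $t\in(0,1)$ such that

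$$\|\nabla\psi(z)-\nabla\psi(x)\|\le\frac{\bar\lambda\epsilon}{4r}\quad\text{whenever } z\in C_M,\ x\in S,\ \|z-x\|\le tr.$$

For all such $z$ and $x$,

$$D_\psi(z,x)\le D_\psi(z,x)+D_\psi(x,z)=\langle z-x,\nabla\psi(z)-\nabla\psi(x)\rangle\le\bar\lambda t\epsilon/4.\tag{3.4}$$

Set $\delta=t\epsilon/4$, so that $\delta\le t<1$, and choose $n_0\ge1$ with $(1-t)^{n_0-1}M\le\epsilon/2$.

Now consider two sequences as in the statement. Taking $k=0$ and $z=u_*$ in (3.2) and using (3.3), we get $y^{(1)}\in C_M$. Suppose that $y^{(k)}\in C_M$ for some $k\ge1$, and let

$$z=(1-t)y^{(k)}+tu_*.$$

By convexity, $z\in C_M$ and $f(z)\le(1-t)f(y^{(k)})$. By (3.1),

$$\|z-x^{(k)}\|\le t\|u_*-y^{(k)}\|+\delta\le tr.$$

Thus (3.4) applies with $x=x^{(k)}$, and (3.2) gives

$$f(y^{(k+1)})\le(1-t)f(y^{(k)})+t\epsilon/2.\tag{3.5}$$

The right-hand side is a convex combination of two numbers not exceeding $M$, so $y^{(k+1)}\in C_M$. By induction, (3.5) holds for all $k\ge1$. Subtracting $\epsilon/2$ from both sides and iterating, we obtain

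$$f(y^{(k)})-\epsilon/2\le(1-t)^{k-1}M\le\epsilon/2\quad\text{for all }k\ge n_0.\qquad\square$$

## 4. Proofs of Theorems 1.1 and 1.2

*Proof of Theorem 1.1.* By Proposition 1.1(b), there is $\gamma>0$ such that $\rho(z,X_*)<\epsilon/2$ on $C_\gamma$. Take $n_0$ and $\delta$ from Lemma 3.1 with $\gamma$ in place of $\epsilon$. Decreasing $\delta$ only strengthens (3.1) and (3.2), so we may suppose that $\delta\le\epsilon/2$.

Let $y^{(k+1)}=T_{\lambda_k}x^{(k)}$. Then (3.1) is (1.1). Since $D_\psi\ge0$ and $\lambda_k\ge\bar\lambda$, every $z\in S$ satisfies

$$f(y^{(k+1)})\le f(z)+\lambda_k^{-1}D_\psi(z,x^{(k)})\le f(z)+\bar\lambda^{-1}D_\psi(z,x^{(k)}),$$

so (3.2) holds as well. For $k\ge n_0$ the lemma gives $y^{(k)}\in C_\gamma$, and therefore

$$\rho(x^{(k)},X_*)\le\delta+\rho(y^{(k)},X_*)\le\epsilon.\qquad\square$$

*Proof of Theorem 1.2.* Take $n_0$ and $\delta$ from Lemma 3.1 and let $y^{(k)}=x^{(k)}$. Then (3.1) is trivial, and (3.2) follows from (1.2) because $D_\psi\ge0$ and $\lambda_k\ge\bar\lambda$. Hence $f(x^{(k)})\le f_*+\epsilon$ for all $k\ge n_0$. $\square$
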